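\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{CORe: Sharp Network Recovery under Unknown Links and Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery of a directed network from one trajectory is studied in the single index latent variable model of Mei and Moura. Each of $N$ nodes responds, through its own unknown monotone link, to a weighted sum of the observed nodes and of $r$ latent variables with unspecified dynamics. For binary series with smooth increasing links, a polynomial-time algorithm is given that uses $T=\widetilde O(r\gamma^{-2}\log N)$ time steps. It finds the sign of every edge of weight at least $\gamma$ and reports no false edge, apart from edges that touch a set of $\widetilde O(r/\gamma)$ nodes. No incoherence, stationarity or mixing is assumed. Conversely, even with known links, $\Omega(r/\gamma)$ nodes must be lost unless $rT$ is exponential in $1/\gamma$, and $\Omega(r+\gamma^{-2}\log N)$ steps are needed. Versions are proved for real-valued series, for links with flat pieces and for multi-task regression. When the latent loadings are spread out, the whole network is recovered. The method estimates neither the links nor the latent variables.
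\end{abstract}

\section{Introduction}

How much of a network can be an illusion? Suppose that one neuron tends to fire just after another. The first may excite the second, or a third, unrecorded neuron may drive both with different delays. Recording the pair for longer will not settle the matter. Now suppose that we record a million neurons and miss only a few sources. We would like to believe that a few sources can counterfeit only a small part of the wiring diagram, even though they may reach every neuron and we do not know how any neuron converts its input into activity.

When all variables are observed and the system is linear, sparse regression recovers the network~\cite{basu}. With latent variables, the standard approach separates a sparse matrix from a low-rank one~\cite{cpw}. Jalali and Sanghavi~\cite{js} used it to recover stable linear systems from $O(\log N)$ observations, under incoherence conditions on both the latent effects and the covariance. Related work treats other partially observed linear networks~\cite{santos} and non-linearities of known form~\cite{bahadori,wangshah}. In another direction, an unknown monotone link can be learned efficiently~\cite{isotron,kakade}, including in autoregressive networks~\cite{gao}, provided that nothing is hidden.

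Mei and Moura~\cite{silvar} posed the two difficulties together in their Single Index Latent Variable (SILVar) model. They argued from a Taylor expansion that the latent variables still have an approximately low-rank effect, and they obtained interpretable graphs from real data. However, the bound on the Taylor remainder does not shrink with more data. To our knowledge, no method has been proved to recover the network in this model. Can it be recovered, and what do the latent variables cost?

We show that the cost is a number of nodes that does not grow with the network. For binary series with smooth increasing links, $r$ latent variables spoil the edges of weight $\gamma$ at about $r/\gamma$ nodes. Our upper and lower bounds agree up to a factor $\log(1/\gamma)$ once $1/\gamma$ exceeds a multiple of $\log(rT)$. The upper bound is attained in polynomial time, from a trajectory whose length depends on $N$ and $\gamma$ essentially as it would if the links were known and nothing were hidden.

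The main tool is a forecaster with Chained Orthogonal Residuals (CORe). At each time step it predicts the nodes one after another, and it keeps the residual of each node nearly orthogonal to the residuals of the nodes before it. A node can be badly predicted only if its residual is correlated with the latent variables. Few members of a nearly orthogonal family can be correlated with an $r$-dimensional space, so few nodes are badly predicted. This reasoning needs no linearization of the links.

First, we collect notation and three standard tools in Section~\ref{sec:bg}. Next, we state the model in Section~\ref{sec:model}. Then, we describe the algorithms in Section~\ref{sec:alg}. Finally, we give the guarantees and lower bounds in Section~\ref{sec:perf}, with proofs in the appendices.

\section{Background}
\label{sec:bg}

\subsection{Notation and Concentration}
For an array $(u_{tj})$ with $t\in[n]=\{1,\dots,n\}$, we write $\mathbf u_t$ for the vector at time $t$ and $u_j\in\R^n$ for the series of coordinate $j$. For series, $\ip{u}{u'}=\frac1n\sum_tu_tu'_t$ and $\|u\|^2=\ip uu$. Functions act entrywise. We fix a failure probability $\eta\in(0,1/2]$ and put
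\[
\ell=\log(Nn/\eta),\qquad \delta=\sqrt{\ell/n}.
\]
Our sample sizes always ensure $\delta\le1$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the parameters $D,\kappa$ of Section~\ref{sec:perf}.

\begin{lem}\label{lem:mart}
Let $(\mathcal G_t)$ be a filtration, let $\E_t=\E[\,\cdot\mid\mathcal G_t]$, and let $X_t\in[-1,1]$ be $\mathcal G_{t+1}$-measurable. For $0<\lambda\le1$, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:mart}
\Big|\sum_t(X_t-\E_tX_t)\Big|\le\lambda\sum_t\E_tX_t^2+\tau/\lambda .
\end{equation}
\end{lem}
This follows from Markov's inequality, since $\E_te^{\pm\lambda X_t}\le\exp(\pm\lambda\E_tX_t+\lambda^2\E_tX_t^2)$. We use three consequences, each with the same probability. First,
\begin{equation}\label{eq:azuma}
\Big|\frac1n\sum_t(X_t-\E_tX_t)\Big|\le2\sqrt{\tau/n}.
\end{equation}
Second, if $w_t$ is as $X_t$ above with $\E_tw_t=0$, and $\phi_t$ is $\mathcal G_t$-measurable with $\lambda|\phi_t|\le1$, then
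\begin{equation}\label{eq:local}
|\ip w\phi|\le\lambda\|\phi\|^2+\tau/(\lambda n).
\end{equation}
Third, if $X_t\ge0$, then each of $\sum_tX_t$ and $\sum_t\E_tX_t$ is at most twice the other plus $4\tau$.

\subsection{Defensive Forecasting}
Defensive forecasting~\cite{vts} makes a residual nearly orthogonal to a prescribed list of tests, on every data sequence. At time $t$ we receive continuous \emph{tests} $\varphi_{t1},\dots,\varphi_{tH}:[0,1]\to[-1,1]$, issue a forecast $p_t$, and then see the target $y_t\in[0,1]$. A test may be a constant, such as the value of a covariate. Define
\[
M_{th}=\sum_{s\le t}(y_s-p_s)\varphi_{sh}(p_s),\qquad
\Psi_t(p)=\sum_h\sinh(\delta M_{t-1,h})\varphi_{th}(p).
\]
The \emph{defensive forecast} is $p_t=0$ if $\Psi_t(0)\le0$. Otherwise it is $p_t=1$ if $\Psi_t(1)\ge0$, and the smallest root of $\Psi_t$ if not.

\begin{lem}\label{lem:def}
If $H\le CNn$, then $|M_{nh}|/n\le C\delta$ for every test $h$ and every data sequence.
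\end{lem}
\begin{proof}
By construction $(y_t-p_t)\Psi_t(p_t)\le0$. For $|b|\le1$ we have $\cosh(a+b)\le(1+b^2)\cosh a+b\sinh a$. Hence $\sum_h\cosh(\delta M_{th})$ grows by a factor of at most $1+\delta^2$ per step, and $\delta|M_{nh}|\le n\delta^2+\log 2H\le C\ell$.
\end{proof}

Our tests are built from the ramps
\[
\psi_l(p)=\min\{1,\max\{0,Qp-l+1\}\},\qquad l=0,\dots,Q,\quad Q=\lceil\sqrt n\,\rceil .
\]
The piecewise linear interpolant of a function $F$ on the grid $\{l/Q\}$ is a combination of ramps. The absolute coefficients sum to at most $|F(0)|$ plus the total variation of $F$. If $F$ is $C$-Lipschitz, the interpolation error is at most $C/Q\le C\delta$.

Without latent variables, it is known that orthogonality to the covariates and to monotone functions of the forecast suffices to predict a single index model. This idea underlies the Isotron~\cite{isotron,kakade} and was developed in work on omniprediction and online boosting~\cite{ggks,okk,noarov}.

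\subsection{Online Ridge Regression}
The following regret bound of Vovk~\cite{vovk} and Azoury and Warmuth~\cite{aw} is used only in the analysis; see \cite[Theorem 11.8]{cbl}.

\begin{lem}\label{lem:vaw}
Let $\bc_1,\dots,\bc_m\in\R^r$ satisfy $\|\bc_j\|_2\le D$. Put $\mathbf G_j=\mathbf I+\sum_{i\le j}\bc_i\bc_i^\top$, $\alpha_{ji}=\bc_j^\top\mathbf G_j^{-1}\bc_i$ and $L=r\log(1+mD^2/r)$. For all $u_1,\dots,u_m\in[-U,U]$ and $\z\in\R^r$,
\[
\sum_j\Big(u_j-\sum_{i<j}\alpha_{ji}u_i\Big)^2\le\sum_j(u_j-\bc_j^\top\z)^2+\|\z\|_2^2+U^2L .
\]
Moreover, $\sum_j\sum_{i<j}|\alpha_{ji}|\le m\sqrt L$.
\end{lem}
The last claim follows from Cauchy--Schwarz and $\sum_{i<j}\alpha_{ji}^2\le\bc_j^\top\mathbf G_j^{-1}\bc_j\le\log(\det\mathbf G_j/\det\mathbf G_{j-1})$.

\section{Single Index Latent Variable Networks}
\label{sec:model}

\subsection{Multitask Regression and Autoregression}
In the \emph{regression model} we observe $\x_t,\y_t\in[0,1]^N$ for $t\in[n]$, while $\z_t\in\R^r$, $r\ge1$, is latent. Let $(\mathcal P_t)$ be a filtration such that $\mathcal P_t$ contains $\z_t$ and all data before time $t$. We assume
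\begin{equation}\label{eq:reg}
\E[y_{tj}\mid\mathcal P_t,\x_t,\y_{t,-j}]=\mu_{tj}=g_j(\theta_{tj}),\qquad\theta_{tj}=\ba_j^\top\x_t+\bb_j^\top\z_t .
\end{equation}
The links $g_j$ and the matrices $\A,\B$, with rows $\ba_j^\top,\bb_j^\top$, are unknown. Conditionally independent outputs with means $\mu_{tj}$ satisfy~\eqref{eq:reg}, whatever their distributions. We write
\[
\mathcal F_t^k=\mathcal P_t\vee\sigma(\x_{t,-k}),\qquad\pi_{tk}=\E[x_{tk}\mid\mathcal F^k_t].
\]

In the \emph{network model} we observe one trajectory $\bxi_0,\dots,\bxi_T\in[0,1]^N$ with
\begin{equation}\label{eq:net}
\E[\xi_{s+1,j}\mid\mathcal H_s,\bxi_{s+1,-j}]=g_j(\ba_j^\top\bxi_s+\bb_j^\top\bze_s).
\end{equation}
Here $\bze_s\in\R^r$ is latent, and $(\mathcal H_s)$ is a filtration such that $\mathcal H_s$ contains $\bxi_s$, $\bze_s$ and $\bze_{s+1}$. Thus the latent state, like an observed node, takes one time step to react to the network. Its dynamics are otherwise arbitrary. There is an edge $k\to j$ when $a_{jk}\ne0$.

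We cut the trajectory into $n=\lfloor T/2\rfloor$ disjoint pairs $(\x_t,\y_t)=(\bxi_{2t-1},\bxi_{2t})$. These satisfy~\eqref{eq:reg} with $\z_t=\bze_{2t-1}$ and $\mathcal P_t=\mathcal H_{2t-2}$. The shifted pairs $(\y_{t-1},\x_t)$, with $\y_0=\bxi_0$, also satisfy~\eqref{eq:reg}, and their means are the $\pi_{tk}$.

We call an estimate $\widehat{\mathbf S}\in\{-1,0,1\}^{N\times N}$ \emph{$(K,\gamma)$-correct} if there is a set $E$ of at most $K$ indices such that
\[
\widehat s_{jk}=\sign(a_{jk})\quad\text{for all }j,k\notin E\text{ with }a_{jk}=0\text{ or }|a_{jk}|\ge\gamma .
\]
The estimator is not asked to name $E$.

\subsection{Connection to Related Problems}
\subsubsection{Hidden Nodes and Trends}
Model~\eqref{eq:net} covers a network with $r$ unobserved nodes that follow any update rule and receive feedback from the observed ones. It also covers the first-order trend model of~\cite{silvar}, whose index is $\boldsymbol\ell_{s+1}+\A(\bxi_s-\boldsymbol\ell_s)$. A trend of rank $r_0$ gives $r\le2r_0$, and it need not vary slowly.

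\subsubsection{Sparse Plus Low-Rank Recovery}
Guarantees such as those of~\cite{cpw,js} use incoherence to exclude ambiguous models. We allow such models and bound the extent of the ambiguity. The error bound in \cite[Section V]{silvar} also uses an incoherence condition, which cannot hold as stated. In the notation of that paper, taking $\boldsymbol\Psi=\mathbf 0$ and $\boldsymbol\Phi$ with one non-zero entry in the support reduces its Assumption~3 to $32(r_{\mathbf L}+\gamma^2s_{\A})\le\gamma$. This is false whenever $r_{\mathbf L},s_{\A}\ge1$. We use the model of~\cite{silvar} but none of its theorems.

\section{Efficiently Learning the Network}
\label{sec:alg}

\subsection{Chained Forecasts}
Algorithm~\ref{alg:chain} runs one defensive forecaster for each output in a set $S$. The forecast of output $j$ may use the current values of the outputs before it, and this is how information about $\z_t$ enters. The series $p_j^S$ depends on $S$ only through $S\cap[j-1]$.

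\begin{algorithm}
\caption{Chained Orthogonal Residuals (CORe) on a set $S\subset[N]$}
\label{alg:chain}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$, and for $j\in S$ in increasing order}
\State Let $p^S_{tj}$ be the defensive forecast of $y_{tj}$ with the tests
\[
x_{tk}\ \ (k\in[N]),\qquad\psi_l(p),\qquad y_{ti}-p^S_{ti},\qquad\psi_l(p^S_{ti})\qquad(0\le l\le Q,\ i\in S,\ i<j).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{From Forecasts to Edges}
Forecasts with mean squared error $v$ give covariance estimates with error $\sqrt v$. To reach error $v$ we correlate two residuals, as in doubly robust inference~\cite{dml,gcm}. One is the residual of $x_k$. The other is the residual of $y_j$ from a forecast in which $x_k$ has been replaced by a dummy value, much as in~\cite{cfjl}.

An obstacle arises here. The forecast of $y_j$ uses other outputs as proxies for the latent variables, and those outputs may themselves depend on $x_k$. Algorithm~\ref{alg:net} therefore selects a small set $S$ of proxies, on which few nodes can have much total influence. For binary data it removes the remaining leakage by also forecasting $x_k$ backwards from the proxies. The use of a few coordinates to decorrelate the others is in the spirit of the pinning lemma~\cite{montanari,rt}.

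\begin{algorithm}
\caption{Network learning (binary and general versions)}
\label{alg:net}
\begin{algorithmic}[1]
\State Set $v=c_1\gamma$. Run CORe on $[N]$ with the pairs $(\y_{t-1},\x_t)$, and call the forecasts $\widehat\pi_k$.
\State \emph{Binary:} set $\widetilde x_t=0$. \emph{General:} draw $\widetilde x_t$ independently from $\nu$, and from now on replace each $y_{tj}$ by an independent Bernoulli draw with mean $\frac14+\frac12y_{tj}$.
\State Run CORe on $[N]$ with the pairs $(\x_t,\y_t)$. Set $S=\emptyset$.
\State For $j=1,\dots,N$: set $q_j=p_j^{S\cup\{j\}}$, and add $j$ to $S$ if $\|q_j-p_j^{[N]}\|>2\sqrt v$.
\State Write $q_{tj}=\Phi_{tj}(\x_t,\y_{tS})$, where the map $\Phi_{tj}$ is determined by the data before time $t$. For each $k$, let $q^k_{tj}$ be its value when $x_{tk}$ is replaced by $\widetilde x_t$.
\State \emph{General:} set $\widehat\pi^*_k=\widehat\pi_k$. \emph{Binary:} let $\widehat\pi^*_k$ be the defensive forecast of $x_k$ with the tests
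\[
\psi_l(p),\qquad\psi_l(\widehat\pi_{tk}),\qquad\psi_l(q^k_{ti}),\qquad y_{ti}\psi_l(q^k_{ti})\qquad(0\le l\le Q,\ i\in S).
\]
\State Compute $\widehat a_{jk}=\ip{y_j-q_j^k}{x_k-\widehat\pi^*_k}$.
\State \Return $\widehat s_{jk}=\sign(\widehat a_{jk})$ if $|\widehat a_{jk}|>c_0\gamma/2$, and $\widehat s_{jk}=0$ otherwise.
\end{algorithmic}
\end{algorithm}

The measure $\nu$ is that of Assumption~3 below, and $c_0,c_1$ are small constants that depend on $D,\kappa$. The value of $r$ is not an input. Each $\Psi_t$ is piecewise linear with $Q$ pieces, so the procedure takes $O(N^3n^{3/2})$ arithmetic operations and evaluations of $\sinh$.

\section{Performance}
\label{sec:perf}

Fix $D,\kappa\ge1$. Each result uses some of the following assumptions.
\begin{enumerate}
\item For all $j$ and at all times, $\|\ba_j\|_1+|\bb_j^\top\z_t|\le D$ (with $\bze_s$ in place of $\z_t$ for networks). Each $g_j$ is non-decreasing and $1$-Lipschitz on $[-D,D]$.

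This bounds the total input to a node. It places no limit on out-degrees, or on which nodes a latent variable reaches.

\item Each $g_j$ has slope at least $1/\kappa$ on $[-D,D]$.

Without such a condition, an edge of large weight can have no effect.

\item For a known probability measure $\nu$ on $[0,1]$ with variance at least $1/\kappa$, the conditional law of $x_{tk}$ given $\mathcal F^k_t$ is at least $\nu/\kappa$, for all $t,k$.

In words, every node has some noise of its own. A condition of this kind links prediction to structure in~\cite{km}.

\item The data are binary, each $g_j$ maps $[-D,D]$ into $[1/\kappa,1-1/\kappa]$, and each $g_j'$ is $\kappa$-Lipschitz.

This includes logistic and probit networks. A bound on $g''$ is also assumed in~\cite{silvar}.
\end{enumerate}

Our first result says that almost every output can be predicted as if the latent variables were observed.

\begin{thm}\label{thm:forecast}
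In the regression model, let $0<v\le1/2$ and call $j$ bad if $\|\mu_j-p_j^{[N]}\|^2>v$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] Under Assumption 1, if $n\ge Cr^2\ell/v^4$, then at most $Cr/v^2$ outputs are bad.
\item[(b)] Under Assumptions 1 and 2, if $n\ge Cr\ell\log(1/v)/v^2$, then at most $Cr\log(1/v)/v$ outputs are bad.
\end{enumerate}
\end{thm}

The next theorem is our main result. From now on $0<\gamma\le1/2$.

\begin{thm}\label{thm:main}
In the network model, let Assumptions 1 and 2 hold, and let
\[
T\ge C\,\frac{r\log(1/\gamma)}{\gamma^2}\,\log\frac{NT}{\eta}.
\]
With probability at least $1-\eta$, Algorithm~\ref{alg:net} is $(K,\gamma)$-correct, where
\begin{enumerate}
\item[(a)] $K=Cr\log(1/\gamma)/\gamma$ for the binary version under Assumption 4;
\item[(b)] $K=Cr\log(1/\gamma)/\gamma^{3/2}$ for the general version under Assumption 3.
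\end{enumerate}
More precisely, for $j,k$ outside a set of at most $K$ nodes, there are $c_{jk}\in[c_0,1]$ with
\begin{equation}\label{eq:est}
|\widehat a_{jk}-c_{jk}a_{jk}|\le c_0\gamma/3 .
\end{equation}
\end{thm}

The loss of nodes is unavoidable, and so is its size.

\begin{thm}\label{thm:lower}
Let $r,N\ge2$. Suppose that an estimator is $(K,\gamma)$-correct with probability at least $2/3$ on every network that has logistic links and satisfies Assumptions 1--4 with $D=2$, $\kappa=10$ and $\nu$ uniform on $\{0,1\}$. Then:
\begin{enumerate}
\item[(a)] $K\ge c\min\{r,N\}$, whatever the value of $T$.
\item[(b)] If $N\ge2/\gamma$ and $25rT\le e^{1/(4\gamma)}$, then $K\ge c\min\{r/\gamma,N\}$.
\item[(c)] If $K\le N/10$ and $N\ge C$, then $T\ge c(r+\gamma^{-2}\log N)$.
\end{enumerate}
\end{thm}

Thus, in the range of part (b), the number of nodes lost in Theorem~\ref{thm:main}(a) is optimal up to $\log(1/\gamma)$. For fixed $r$ and $T$ polynomial in $N$, the trajectory length is optimal up to the same factor. Both comparisons are with estimators that know the links and have unlimited computing time.

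The last theorem treats three further settings, at a higher cost in samples. For networks, define the average effect of $k$ on $j$ and its estimate by
\[
\Gamma_{jk}=\frac1n\sum_t\operatorname{Cov}(\mu_{tj},x_{tk}\mid\mathcal F_t^k),\qquad\widehat\Gamma_{jk}=\ip{y_j}{x_k-\widehat\pi_k}.
\]
By monotonicity, $\Gamma_{jk}$ is zero if $a_{jk}=0$, and it never has the opposite sign to $a_{jk}$.

\begin{thm}\label{thm:ext}
Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] \emph{Arbitrary monotone Lipschitz links.} In the network model under Assumption 1 alone, let $T\ge Cr^2\ell/\gamma^8$. Then $\max_j|\widehat\Gamma_{jk}-\Gamma_{jk}|\le\gamma$ for all but $Cr/\gamma^4$ nodes $k$.
\item[(b)] \emph{Exact recovery.} In the network model under Assumptions 1--3, suppose that $\bb_j^\top(\B^\top\B)^\dagger\bb_j\le\chi r/N$ for all $j$, with $\chi\ge1$. Put $N_0=C\chi^2r^3\gamma^{-2}\log(\chi r/\gamma)$. If $N\ge N_0$ and $T\ge N_0\ell/\gamma^2$, then a polynomial-time estimator is $(0,\gamma)$-correct.
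\item[(c)] \emph{Regression.} In the regression model under Assumptions 1--3, put $K=Cr\gamma^{-2}\log(1/\gamma)$. If $n\ge K\ell/\gamma^2$, then a polynomial-time estimator is $(K,\gamma)$-correct.
\end{enumerate}
\end{thm}

Part (b) asks nothing of $\A$ beyond Assumption~1, so $\A$ may have hubs or be of low rank itself. Part (c) needs no model for the dependence between the covariates and the latent variables.

\section{Conclusion}
Latent variables limit what can be learned about a network, but the limit is local. In the SILVar model with binary data, $r$ latent variables can obscure the edges of weight $\gamma$ at about $r/\gamma$ nodes. The rest of the network can be recovered efficiently without knowing the links. Two gaps remain. Our trajectory length is the product of $r$ and $\gamma^{-2}\log N$, while the lower bound is their sum. For real-valued data we lose about $r/\gamma^{3/2}$ nodes, against a lower bound of $r/\gamma$. We have also treated only bounded data and first-order dynamics among the observed nodes, and we have not evaluated the method numerically.

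\appendices

\section{Proof of Theorem~\ref{thm:forecast}}
\label{app:forecast}

In the appendices, ``with high probability'' means outside an event of probability $\eta/20$. No theorem uses more than twenty such statements. For a union bound over polynomially many events in $N$, we apply Lemma~\ref{lem:mart} with $\tau=C\ell$.

Consider the chain on a fixed set $S$, and drop the superscript. Write $\theta_j=\X\ba_j+h_j$, where $(\X\ba_j)_t=\ba_j^\top\x_t$ and $h_{tj}=\bb_j^\top\z_t$. The series $h_j$ satisfy $\|h_j\|\le D$ and span a space $V$ of dimension at most $r$. Put
\[
w_j=y_j-\mu_j,\qquad e_j=\mu_j-p_j,\qquad\rho_j=y_j-p_j=w_j+e_j .
\]
By~\eqref{eq:reg}, $w_{tj}$ is centered given $\mathcal P_t\vee\sigma(\x_t,\y_{t,-j})$. We use this filtration whenever Lemma~\ref{lem:mart} is applied to $w_j$. The forecasts $p_{ti}$ with $i\le j$ are measurable with respect to it.

Extend $g_j$ beyond $[-D,D]$ with slope $1$. It then has a non-decreasing right inverse $f_j:[0,1]\to[-D-1,D+1]$. Under Assumption~2, $f_j$ has slopes in $[1,\kappa]$. In that case $d_j=\theta_j-f_j(p_j)=f_j(\mu_j)-f_j(p_j)$ satisfies
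\begin{equation}\label{eq:mono}
\|e_j\|^2\le\ip{e_j}{d_j},\qquad\|d_j\|^2\le\kappa\ip{e_j}{d_j}.
\end{equation}

\subsection{Propositions}
The first proposition is deterministic.

\begin{prop}\label{prop:sum}
Let Assumptions 1 and 2 hold and let $J\subset S$. Suppose that $|\ip{w_j}{d_j}|\le\|d_j\|^2/(4\kappa)+\epsilon$ for all $j\in J$. Then, with $L_J=r\log(e+|J|/r)$,
\[
\sum_{j\in J}\|e_j\|^2\le C\big(L_J+|J|\delta\sqrt{L_J}+|J|\epsilon\big).
\]
\end{prop}
\begin{proof}
Define $u_j=f_j(p_j)-\X\ba_j+\kappa\rho_j$, whose entries are bounded by $C$. We compare two ways of predicting $u_j$.

The first uses the latent variables. Since $u_j-h_j=\kappa\rho_j-d_j$, the hypothesis and~\eqref{eq:mono} give
\begin{align}
\|u_j-h_j\|^2&=\kappa^2\|\rho_j\|^2-2\kappa\ip{e_j}{d_j}-2\kappa\ip{w_j}{d_j}+\|d_j\|^2\nonumber\\
&\le\kappa^2\|\rho_j\|^2-\frac\kappa2\|e_j\|^2+2\kappa\epsilon .\label{eq:upper}
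\end{align}

The second uses the earlier members of $J$. Let $\widehat u_j=\sum_{i\in J,\,i<j}\alpha_{ji}u_i$ for any real numbers $\alpha_{ji}$. Each of $u_j-\kappa\rho_j$ and $u_i$, $i<j$, is within $C\delta$ entrywise of a combination of the tests for output $j$ with absolute coefficient sum at most $C$. By Lemma~\ref{lem:def}, each has inner product at most $C\delta$ in magnitude with $\rho_j$. Expanding the square,
\begin{equation}\label{eq:lowerb}
\|u_j-\widehat u_j\|^2\ge\kappa^2\|\rho_j\|^2-C\delta\Big(1+\sum_i|\alpha_{ji}|\Big).
\end{equation}

An orthonormal basis of $V$ gives $h_{tj}=\bc_j^\top\z'_t$ with $\|\bc_j\|_2\le D$ and $\frac1n\sum_t\|\z'_t\|_2^2\le r$. Apply Lemma~\ref{lem:vaw} across the outputs in $J$, separately at each time $t$, with comparator $\z'_t$. Its coefficients $\alpha_{ji}$ do not depend on $t$. Averaging over $t$ yields
\[
\sum_{j\in J}\|u_j-\widehat u_j\|^2\le\sum_{j\in J}\|u_j-h_j\|^2+CL_J,\qquad\sum_{j}\sum_{i<j}|\alpha_{ji}|\le C|J|\sqrt{L_J}.
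\]
Substitute~\eqref{eq:upper} and~\eqref{eq:lowerb}. The terms $\kappa^2\|\rho_j\|^2$ cancel, which proves the claim.
\end{proof}

For a sufficiently large constant $C_1$, we set
\begin{equation}\label{eq:size}
K_v=\lceil C_1r\log(1/v)/v\rceil\qquad\text{and assume}\qquad n\ge C_1K_v\ell/v .
\end{equation}
In particular $\delta\le v$. For a union bound that also runs over all $S$ with $|S|\le2K_v$, we take $\tau=CK_v\ell$. Then $\tau/n\le Cv/C_1$.

\begin{prop}\label{prop:count}
Let Assumptions 1 and 2 and~\eqref{eq:size} hold. With high probability, for $S=[N]$ and for every $S$ with $|S|\le2K_v$,
\[
\sum_{j\in J}\|\mu_j-p_j^S\|^2\le K_vv\qquad\text{for all }J\subset S\text{ with }|J|\le K_v .
\]
In particular, fewer than $K_v$ members of $S$ have $\|\mu_j-p_j^S\|^2>v$.
\end{prop}
\begin{proof}
By~\eqref{eq:local} with $\lambda=1/(4\kappa)$, the hypothesis of Proposition~\ref{prop:sum} holds for all these $S$ with $\epsilon=Cv/C_1$. Also $L_J\le\beta K_vv$ with $\beta=C(\log C_1)/C_1$, and $\delta^2\le v/(C_1K_v)$. The sum is therefore at most $CK_vv(\beta+\sqrt{\beta/C_1}+1/C_1)$. Here $C$ does not depend on $C_1$, so it suffices to take $C_1$ large.
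\end{proof}

\subsection{Theorem}
Part (b) is contained in Proposition~\ref{prop:count}. For part (a), let $\bar f_j$ be the interpolant of $f_j$. Then $g_j(\bar f_j(p))$ lies in the same grid cell as $p$. Since $(g_j(\theta)-g_j(\theta'))^2\le(g_j(\theta)-g_j(\theta'))(\theta-\theta')$, we get
\[
\|e_j\|^2\le\ip{\rho_j-w_j}{\X\ba_j+h_j-\bar f_j(p_j)}+C/Q .
\]
We bound the term with $w_j$ by~\eqref{eq:azuma}, and $\ip{\rho_j}{\X\ba_j-\bar f_j(p_j)}$ by Lemma~\ref{lem:def}. With high probability, for all $j$,
\begin{equation}\label{eq:key}
\|e_j\|^2\le\ip{\rho_j}{h_j}+C\delta .
\end{equation}
Lemma~\ref{lem:def} also gives $|\ip{\rho_i}{\rho_j}|\le C\delta$ for $i\ne j$. The Gram matrix of $(\rho_j)_{j\in J}$ thus has norm at most $1+C|J|\delta$. If $\Pi$ is the projection on $V$, then $\sum_{j\in J}\|\Pi\rho_j\|^2\le r(1+C|J|\delta)$. By~\eqref{eq:key} and Cauchy--Schwarz,
\[
\frac1{|J|}\sum_{j\in J}\|e_j\|^2\le D\sqrt{r/|J|+Cr\delta}+C\delta .
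\]
The right side is at most $v$ when $|J|\ge Cr/v^2$ and $\delta\le cv^2/r$. So the set of bad outputs cannot be that large. \qed

\section{Proof of Theorem~\ref{thm:main}}

With $v=c_1\gamma$, the hypothesis on $T$ gives~\eqref{eq:size}. The constants $C,c$ in the estimates below do not depend on $c_1$, which is chosen last.

Add to $\mathcal P_t$ the algorithm's random draws for times before $t$. In the general version, the rounded outputs satisfy~\eqref{eq:reg} with links $\frac14+\frac12g_j$. After replacing $\kappa$ by $4\kappa$ in that version, the outputs in both versions are binary with means in $[1/\kappa,1-1/\kappa]$. By~\eqref{eq:reg} they are independent given $\mathcal P_t$ and $\x_t$. In both versions, the conditional law of $x_{tk}$ given $\mathcal F_t^k$ is at least $1/\kappa$ times the law of $\widetilde x_t$.

Let $\mu^k_{tj}$ be the value of $\mu_{tj}$ when $x_{tk}$ is replaced by $\widetilde x_t$. Put $\sigma_k=\sum_{i\in S}|a_{ik}|$.

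\subsection{Propositions}

\begin{prop}\label{prop:proxy}
With high probability, the selected set satisfies $|S|<2K_v$ and $\sum_{i\in S}\|\mu_i-q_i\|^2\le2K_vv$. Moreover, there is $E_0\supset S$ with $|E_0|\le4K_v$ such that
\[
\|\mu_j-q_j\|\le3\sqrt v,\qquad\|\pi_j-\widehat\pi_j\|\le\sqrt v\qquad(j\notin E_0).
\]
\end{prop}
\begin{proof}
A selected $j$ has squared error above $v$ in the chain on $[N]$ or in the chain on $S$. If $|S|$ ever reached $2K_v$, Proposition~\ref{prop:count} would allow fewer than $K_v$ members of each kind, a contradiction. The bound on the sum follows by splitting $S$ in two. Let $E_0$ consist of $S$ and the bad nodes of the two chains on $[N]$ in Steps 1 and 3. The last claim follows from the selection rule.
\end{proof}

In the next two propositions, $S$ is a fixed set with $|S|\le2K_v$, and $q_j=p_j^{S\cup\{j\}}$. The conclusions hold simultaneously for all such sets, and hence for the selected one.

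\begin{prop}\label{prop:dummy}
With high probability, for all $S,j,k$ with $\sigma_k\le1$,
\begin{align}
\|\mu_j^k-q_j^k\|^2&\le C\big(\|\mu_j-q_j\|^2+v\big),\label{eq:dummy}\\
|\ip{\mu_j^k-q_j^k}{x_k-\pi_k}|&\le C\big(\|\mu_j-q_j\|^2+v+\sigma_k^2\big).\label{eq:leak}
\end{align}
\end{prop}
\begin{proof}
Let $\E_t$ denote expectation given $\mathcal F^k_t$. There is an $\mathcal F_t^k$-measurable function $F$ with
\[
\mu_{tj}-q_{tj}=F(x_{tk},\y_{tS}),\qquad\widetilde e_t:=\mu^k_{tj}-q^k_{tj}=F(\widetilde x_t,\y_{tS}).
\]
Let $P_u$ be the law of $\y_{tS}$ given $\mathcal F^k_t$ and $x_{tk}=u$. It is a product of Bernoulli laws, and changing $u$ moves the $i$th mean by at most $|a_{ik}|$. Hence $P_u\le e^{\kappa\sigma_k}P_{u'}$ for almost all $u,u'$. The conditional law of $(\widetilde x_t,\y_{tS})$ is therefore at most $\kappa e^{\kappa\sigma_k}$ times that of $(x_{tk},\y_{tS})$. So $\E_t\widetilde e_t^2\le C\E_t(\mu_{tj}-q_{tj})^2$. Two uses of the third consequence of Lemma~\ref{lem:mart} give
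\[
W:=\frac1n\sum_t\E_t\widetilde e_t^2\le C(\|\mu_j-q_j\|^2+v),\qquad\|\widetilde e\|^2\le2W+Cv .
\]
This proves~\eqref{eq:dummy}. By Bayes' rule, $|\E_t[x_{tk}-\pi_{tk}\mid\y_{tS}]|\le e^{\kappa\sigma_k}-1\le C\sigma_k$. Since $\widetilde x_t$ is drawn independently, $|\E_t[\widetilde e_t(x_{tk}-\pi_{tk})]|\le C\sigma_k\E_t|\widetilde e_t|$. Now~\eqref{eq:mart} with $\lambda=1$ bounds the left side of~\eqref{eq:leak} by $C\sigma_k\sqrt W+W+Cv$.
\end{proof}

For the binary version, put $\mathcal G_t=\mathcal F^k_t\vee\sigma(\y_{tS})$ and $\pi^*_{tk}=\E[x_{tk}\mid\mathcal G_t]$. The quantities $\widehat\pi_{tk}$, $\mu^k_{tj}$, $q^k_{tj}$ and $\widehat\pi^*_{tk}$ are all $\mathcal G_t$-measurable.

\begin{prop}\label{prop:post}
Let Assumption 4 also hold. With high probability, for all $S,k$ with $\sigma_k\le1/(2\kappa)$, we have $\pi^*_{tk}\in[c,1-c]$ and
\begin{align}
\|\pi^*_k-\widehat\pi^*_k\|&\le C\Big(\sqrt v+\|\pi_k-\widehat\pi_k\|+\sum_{i\in S}|a_{ik}|\,\|\mu_i^k-q_i^k\|\Big),\label{eq:post}\\
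|\ip{w_j}{\pi_k^*}|&\le C\delta\qquad(j\notin S).\label{eq:series}
\end{align}
\end{prop}
\begin{proof}
Bayes' rule gives
\begin{equation}\label{eq:bayes}
\logit\pi^*_{tk}=\logit\pi_{tk}+\sum_{i\in S}F_i(y_{ti},\mu^k_{ti}),
\end{equation}
where, for $|\theta|\le D-|a_{ik}|$,
\[
F_i(1,g_i(\theta))=\log\frac{g_i(\theta+a_{ik})}{g_i(\theta)},\qquad
F_i(0,g_i(\theta))=\log\frac{1-g_i(\theta+a_{ik})}{1-g_i(\theta)} .
\]
The derivatives of $\log g_i$ and $\log(1-g_i)$ are bounded by $\kappa$ and are $C$-Lipschitz. Also $f_i$ is $\kappa$-Lipschitz. So $|F_i|\le\kappa|a_{ik}|$, and $F_i(y,\cdot)$ is $C|a_{ik}|$-Lipschitz. We extend it to $[0,1]$ by its endpoint values. The sum in~\eqref{eq:bayes} is at most $1/2$ in magnitude, so $\pi_{tk},\pi^*_{tk}\in[c,1-c]$.

Let $f$ equal $\logit$ on this interval, and continue it with slope $1$. Its slopes lie in $[1,C]$. Define
\[
\theta'=f(\widehat\pi_k)+\sum_{i\in S}F_i(y_i,q_i^k),\qquad R=f(\pi_k^*)-\theta',\qquad d=\theta'-f(\widehat\pi^*_k),
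\]
and write $e^*=\pi_k^*-\widehat\pi_k^*$ and $\omega=x_k-\pi^*_k$. By~\eqref{eq:bayes}, $\|R\|$ is bounded by the right side of~\eqref{eq:post}. The series $d$ is within $C\delta$ of a combination of the tests in Step~6 with absolute coefficient sum at most $C$. Lemma~\ref{lem:def} gives $|\ip{\omega+e^*}{d}|\le C\delta$. Using~\eqref{eq:local} for $\ip\omega d$ with the filtration $(\mathcal G_t)$,
\[
\|e^*\|^2\le\ip{e^*}{R+d}\le\|e^*\|\|R\|+C\delta+\lambda\|d\|^2+Cv/\lambda .
\]
Since $\|d\|\le\|R\|+C\|e^*\|$, a small constant $\lambda$ yields $\|e^*\|^2\le C(\|R\|^2+v)$. This proves~\eqref{eq:post}.

For~\eqref{eq:series}, a union bound over $S$ would be too costly, so we expand in terms that do not depend on $S$. For $\pi\in(0,1)$, the function $u\mapsto\pi e^u/(1-\pi+\pi e^u)$ is analytic and has modulus at most $1$ on the complex disc $|u|\le1$, because $\operatorname{Re}e^u>0$ there. Its Taylor coefficients thus satisfy $|\Lambda_m(\pi)|\le1$. Write $F_i(y_{ti},\mu_{ti}^k)=\kappa|a_{ik}|\phi_{ti}$ with $|\phi_{ti}|\le1$. Then
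\[
\pi^*_k=\sum_{m\ge0}\ \sum_{i_1,\dots,i_m\in S}\kappa^m|a_{i_1k}\cdots a_{i_mk}|\;\Lambda_m(\pi_k)\phi_{i_1}\cdots\phi_{i_m}.
\]
Apply~\eqref{eq:azuma} with $\tau=C(m+1)\ell$. With high probability, for all $j,k,m$ and all $i_1,\dots,i_m\ne j$,
\[
|\ip{w_j}{\Lambda_m(\pi_k)\phi_{i_1}\cdots\phi_{i_m}}|\le C\sqrt{m+1}\,\delta .
\]
The coefficients of degree $m$ sum to $(\kappa\sigma_k)^m\le2^{-m}$. Summing over $m$ proves~\eqref{eq:series}.
\end{proof}

\subsection{Theorem}
Put $\widetilde e=\mu_j^k-q_j^k$. If $a_{jk}\ne0$, put $\Delta=(\mu_j-\mu_j^k)/a_{jk}$ and $c_{jk}=\ip\Delta{x_k-\widehat\pi^*_k}$. Then $|\Delta_t|\le1$ and $c_{jk}\le1$. If $a_{jk}=0$, put $c_{jk}=1$. In both cases,
\begin{equation}\label{eq:decomp}
\widehat a_{jk}-c_{jk}a_{jk}=\ip{w_j+\widetilde e}{x_k-\widehat\pi_k^*}.
\end{equation}
We show that, outside an exceptional set, this is at most $Cv$ in magnitude and $c_{jk}\ge c-C\sqrt v$. Taking $c_0=c/2$ and then $c_1$ small gives~\eqref{eq:est}, from which $(K,\gamma)$-correctness follows.

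\emph{Part (a).} Let $E$ consist of $E_0$ and all $k$ with
\[
\sum_{i\in S}|a_{ik}|\Big(1+\frac{\|\mu_i-q_i\|}{\sqrt v}\Big)>\frac1{2\kappa}.
\]
By Assumption~1, Proposition~\ref{prop:proxy} and Cauchy--Schwarz, the left side sums over $k$ to at most $4DK_v$. Hence $|E|\le CK_v$.

Let $j,k\notin E$. Then~\eqref{eq:dummy} and~\eqref{eq:post} give $\|\widetilde e\|+\|e^*\|\le C\sqrt v$. The right side of~\eqref{eq:decomp} equals
\[
\ip{w_j}{x_k}-\ip{w_j}{\pi_k^*}+\ip{w_j}{e^*}+\ip\omega{\widetilde e}+\ip{\widetilde e}{e^*}.
\]
We bound the magnitude of each term. The first two are at most $C\delta$, by~\eqref{eq:azuma} and~\eqref{eq:series}. For the next two, apply~\eqref{eq:local} with $\lambda=1$ and a union bound over $S$, $j\notin S$ and $k$, using the filtration of $w_j$ and $(\mathcal G_t)$ respectively. They are at most $\|e^*\|^2+Cv$ and $\|\widetilde e\|^2+Cv$. The last is at most $Cv$ by Cauchy--Schwarz.

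For $a_{jk}\ne0$ we have $x_{tk}/\kappa\le\Delta_t\le x_{tk}$. Also $\ip{x_k}1\ge1/\kappa-C\delta$ by~\eqref{eq:azuma}. Therefore
\[
c_{jk}\ge\kappa^{-1}\ip{x_k}{1-\widehat\pi_k^*}\ge\kappa^{-1}\big(c\ip{x_k}1-\|e^*\|\big)\ge c-C\sqrt v .
\]

\emph{Part (b).} Let $E=E_0\cup\{k:\sigma_k>\sqrt v\}$. Since $\sum_k\sigma_k\le2DK_v$, we have $|E|\le CK_v/\sqrt v$. For $j,k\notin E$, the right side of~\eqref{eq:decomp} equals
\[
\ip{w_j}{x_k-\widehat\pi_k}+\ip{\widetilde e}{x_k-\pi_k}+\ip{\widetilde e}{\pi_k-\widehat\pi_k}.
\]
These terms are at most $Cv$ in magnitude by~\eqref{eq:azuma}, \eqref{eq:leak} and~\eqref{eq:dummy} respectively. For $a_{jk}\ne0$, the ratio $\mu_{tj}/a_{jk}$ has slope at least $1/\kappa$ as a function of $x_{tk}$, and $\mu^k_{tj}$ is conditionally independent of $x_{tk}$. By Assumption~3,
\begin{equation}\label{eq:signal}
\E[\Delta_t(x_{tk}-\pi_{tk})\mid\mathcal F_t^k]=\frac{\operatorname{Cov}(\mu_{tj},x_{tk}\mid\mathcal F^k_t)}{a_{jk}}\ge\frac{\operatorname{Var}(x_{tk}\mid\mathcal F^k_t)}\kappa\ge\kappa^{-3}.
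\end{equation}
So~\eqref{eq:azuma} gives $c_{jk}\ge\kappa^{-3}-C\delta-\sqrt v$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

All nodes below are conditionally independent Bernoulli variables with logistic link. Nodes whose law is not specified are fair coins. With $D=2$, the logistic link satisfies Assumptions 2--4 with $\kappa=10$. We may take $K$ to be an integer.

We use the following observation. Suppose that one model has $\A=\mathbf 0$, that another has $m$ node-disjoint edges of weight at least $\gamma$, and that their observed laws are at total variation distance less than $1/3$. Then some output is $(K,\gamma)$-correct for both. Each of the $m$ edges meets one of the two exceptional sets, so $2K\ge m$.

\emph{Part (a).} Take $m=\lfloor\min\{r,N\}/2\rfloor$ disjoint pairs $(k,j)$, and let $\beta=\tanh(\gamma/4)$. In the first model, $\xi_{s+1,j}$ has index $\gamma\xi_{sk}-\gamma/2$, with the offset supplied by a constant latent variable. In the second model there are no edges. Each pair has its own independent uniform signs $\epsilon_s$, and both $\xi_{sk}$ and $\xi_{s+1,j}$ have mean $(1+\sqrt\beta\,\epsilon_s)/2$. This uses two latent variables per pair. In both models the vectors $(\xi_{sk},\xi_{s+1,j})$ are independent, with uniform marginals and correlation $\beta$. The observed laws coincide, so $2K\ge m$.

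\emph{Part (b).} We use the Hubbard--Stratonovich representation of the Curie--Weiss model. Let $d=\lfloor1/\gamma\rfloor$. A block has $d$ sources and $d$ targets. Draw $h_s$ independently with density proportional to $\cosh(h)^de^{-dh^2}$, and give every source the index $2h_s$ at time $s$. The joint density of $h_s$ and the sources is proportional to $\exp(h\sum_k(2\xi_{sk}-1)-dh^2)$. Given the sources, with average $\bar\xi_s$, we thus have
\[
h_s\sim\mathcal N\big(\bar\xi_s-\tfrac12,\ \tfrac1{2d}\big).
\]
In the model without edges, the targets have index $h_s$ at time $s+1$. In the other model they have index $\bar\xi_s+h'_s$, with independent latent variables $h'_s\sim\mathcal N(-\frac12,\frac1{2d})$. There every source is joined to every target with weight $1/d\ge\gamma$. The observed laws coincide, and each model uses two latent variables per block.

Take $m=\min\{\lfloor r/2\rfloor,\lfloor N/(2d)\rfloor\}$ independent blocks, and clip every $h_s$ and $h'_s$ to $[-1,1]$. Assumption~1 then holds with $D=2$. Each variable is clipped with probability at most $2e^{-d/4}$. The two laws are now at distance at most
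\[
6m(T+1)e^{-d/4}\le8rTe^{-1/(4\gamma)}<1/3 .
\]
There are $md$ node-disjoint edges, so $2K\ge md\ge c\min\{r/\gamma,N\}$.

\emph{Part (c).} Suppose that $T\le r$. Use the construction of part (a) with $\lfloor N/2\rfloor$ pairs, and condition on the signs. The second model is then realized with $\bze_0,\dots,\bze_{T-1}$ equal to distinct basis vectors and the signs stored in $\B$. So the law of the first model is a mixture of admissible laws with $\A=\mathbf 0$. This forces $2K\ge\lfloor N/2\rfloor$, a contradiction. Hence $T>r$.

Next take $\B=\mathbf 0$, and join $m=\lfloor N/2\rfloor$ sources to $m$ targets by a uniformly random perfect matching with weights $\gamma$. Each such law has Kullback--Leibler divergence at most $Tm\gamma^2$ from the law of fair coins. This also bounds the mutual information between the matching and the data. If one output is correct for two matchings, they differ at no more than $2K$ targets. So an output is correct for at most $m^{2K}\le m^{m/2}$ matchings. Fano's inequality for approximate recovery~\cite{dw} bounds the success probability by
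\[
\frac{Tm\gamma^2+\log2}{\log(m!/m^{m/2})} .
\]
This is at least $2/3$ only if $T\ge c\gamma^{-2}\log N$. \qed

\section{Proof of Theorem~\ref{thm:ext}}

\emph{Part (a).} We have $\E[y_{tj}(x_{tk}-\pi_{tk})\mid\mathcal F_t^k]=\operatorname{Cov}(\mu_{tj},x_{tk}\mid\mathcal F_t^k)$. By~\eqref{eq:azuma}, with high probability,
\begin{equation}\label{eq:plug}
|\widehat\Gamma_{jk}-\Gamma_{jk}|\le\|\pi_k-\widehat\pi_k\|+C\delta\qquad\text{for all }j,k .
\end{equation}
Apply Theorem~\ref{thm:forecast}(a) to the shifted pairs with $v=\gamma^2/4$.

\emph{Part (b).} For each $k$, compute $\widehat\pi_k$ from a chain on $[N]$ in which $k$ is placed last. Then threshold $\widehat\Gamma_{jk}$ at $\gamma/(2\kappa^3)$. By~\eqref{eq:signal} and~\eqref{eq:plug}, it suffices to make every $\|\pi_k-\widehat\pi_k\|$ a small multiple of $\gamma$.

Use the notation of Appendix~\ref{app:forecast} for the shifted pairs, so that $e_k=\pi_k-\widehat\pi_k$. Let $v=c_2\gamma^2/(\chi r)$ with $c_2$ small. The hypotheses give~\eqref{eq:size} and $K_v\chi r/N\le1/2$. The union bounds of Appendix~\ref{app:forecast} also cover the $N$ orderings. By Proposition~\ref{prop:count}, the set $I=\{i\ne k:\|e_i\|^2\le v\}$ omits at most $K_v$ nodes. Hence $\mathbf M=\sum_{i\in I}\bb_i\bb_i^\top\succeq\frac12\B^\top\B$. With $\alpha_i=\bb_i^\top\mathbf M^\dagger\bb_k$, we get
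\[
\bb_k=\sum_{i\in I}\alpha_i\bb_i,\qquad\sum_i\alpha_i^2\le\frac{2\chi r}N,\qquad\sum_i|\alpha_i|\le\sqrt{2\chi r}.
\]
Thus $h_k=\sum_{i\in I}\alpha_i(f_i(p_i)-\X\ba_i+d_i)$. Insert this in~\eqref{eq:key}. Lemma~\ref{lem:def} bounds $|\ip{\rho_k}{f_i(p_i)-\X\ba_i}|$ by $C\delta$, and~\eqref{eq:azuma} does the same for $|\ip{w_k}{d_i}|$. Since $\|d_i\|\le\kappa\sqrt v$,
\[
\|e_k\|^2\le C\sqrt{\chi r}\,\big(\delta+\sqrt v\,\|e_k\|\big).
\]
As $\delta\le v$, this gives $\|e_k\|^2\le C\chi rv=Cc_2\gamma^2$, as required.

\emph{Part (c).} Run Steps 2--5 of the general version of Algorithm~\ref{alg:net} with $v=c_2\gamma^2$, and compute $\ip{q_j-q_j^k}{x_k-\widetilde x}$. Proposition~\ref{prop:proxy} (without its claim about $\widehat\pi$) and Proposition~\ref{prop:dummy} use only the regression model. The set $E=E_0\cup\{k:\sigma_k>1\}$ has at most $CK_v$ elements. For $j,k\notin E$, \eqref{eq:dummy} shows that the statistic is within $C\sqrt v$ of
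\[
\ip{\mu_j-\mu_j^k}{x_k-\widetilde x}=c_{jk}a_{jk},\qquad\text{where }c_{jk}\ge\|x_k-\widetilde x\|^2/\kappa .
\]
Since $\widetilde x_t$ is independent of $x_{tk}$ and has variance at least $1/\kappa$, \eqref{eq:azuma} gives $\|x_k-\widetilde x\|^2\ge1/\kappa-C\delta$. For small $c_2$, thresholding at $\gamma/(4\kappa^2)$ is therefore correct outside $E$. \qed

\end{document}
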